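# Exact Linear Averaging in Polynomially Many Rounds on Fixed Anonymous Digraphs with Numbered Incoming Links and Unrestricted Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to reach average consensus on a digraph is to let the nodes derive weights from the topology and then run a linear iteration on their values. When the nodes are anonymous and can only broadcast, standard schemes of this kind can need exponentially many rounds. We show that linearity does not force this. We consider a fixed strongly connected digraph with $n$ nodes, synchronous rounds, exact arithmetic and unrestricted message length. Each node knows its out-degree and can tell its incoming links apart. We give a deterministic protocol, linear in the initial values, under which every node holds the exact average from round $5n^8$ on, without identifiers or knowledge of $n$. More generally, given a bound $N$ on the number of nodes, a linear protocol can compute the limit of any convergent linear protocol in $5N^8$ rounds. The proof rests on a theorem of Cayley–Hamilton type that holds for exponentially many networks at once. The bound concerns rounds only, since our messages are exponentially long. We also prove that exact linear averaging needs $2^{\Omega(N)}$ rounds if incoming links cannot be told apart. Moreover, any linear protocol that averages in polynomially many rounds has coefficients of total magnitude $2^{\Omega(\sqrt N)}$ on some network.

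## I. Introduction

In many multi-agent systems a node can hear another without being heard in return, so the communication topology is a digraph. A basic task in such a system is average consensus: each node starts with a number, and all nodes must learn the mean. Averaging is a building block of distributed estimation and optimization, and its running time enters theirs [1].

A standard approach separates the topology from the data. Charalambous and Hadjicostis [2] let each node adapt one weight, common to all its outgoing links, until the digraph is balanced. Adding self-weights gives a bistochastic matrix, and iterating that matrix averages the data. Other balancing rules appear in [3], [4]. Push-sum [5] and surplus-based consensus [6] do not balance the digraph, but they share the same feature: each output is a linear function of the initial values, with coefficients that do not depend on those values. Such schemes obey superposition and never need to inspect the data. They can, however, be very slow. The general bound for push-sum is exponential in the number of nodes [1], and Section V-B gives a digraph on which the weights of [2] need exponentially many rounds.

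The known fast methods either use global information or give up linearity. With identifiers, flooding suffices. Finite-time linear iterations use the minimal polynomial of the weight matrix, or weights designed for the particular graph [7], [8]. A node can recover the polynomial it needs from the values it observes [9], but its output is then computed nonlinearly from the data. History trees give exact averages on anonymous digraphs in a linear number of rounds by testing values for equality [10]. Olshevsky and Tsitsiklis [11] proved a quadratic lower bound for smooth memoryless updates and asked how much extra variables can help. Olshevsky [12, Sec. 6.5] asked more broadly how memory and linearity affect the best achievable performance.

This paper shows that linear protocols can average exactly in polynomially many rounds. The network is fixed, synchronous and anonymous, arithmetic is exact, and messages may have any length. Nodes broadcast, know their out-degrees and can distinguish their incoming links. In this model we prove the following.

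1. One deterministic linear protocol outputs the exact average from round $5n^8$ on, on every strongly connected digraph with $n$ nodes (Proposition 2). To our knowledge, no polynomial bound was known for linear protocols in this model, even for a fixed accuracy.
2. Given a bound $N$ on the network size, the limit of any convergent linear protocol can be computed by a linear protocol in $5N^8$ rounds (Proposition 3).
3. If incoming links cannot be distinguished, exact linear averaging needs $2^{\Omega(N)}$ rounds (Proposition 4).

The protocol is not practical. Its messages and local computations are exponentially large, and Proposition 5 shows that large coefficients cannot be avoided.

The difficulty is that a node cannot tell whether two paths lead to the same node. One set of coefficients must therefore serve all the networks consistent with what the node has seen. A polynomial in the weight matrix would have to vanish at the eigenvalues of all of them, other than the consensus eigenvalue, and there are exponentially many such eigenvalues. We use instead polynomials in several noncommuting matrices, one for each kind of link, and prove that polynomial degree suffices (Proposition 1).

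Two ingredients of that proof are borrowed. One is the absorption of traces by alternating polynomials, due to Razmyslov and Zubrilin (see [13], [14]). The other is the counting of standard monomials, familiar from algebraic proofs of the Sauer–Shelah lemma [15]. The closest earlier algebraic result we know is the estimate of Belov and Kharitonov for Shirshov's theorem [16]. Combined with the Amitsur–Levitzki identity, it would give degree $N^{O(\log N)}$.

Section II fixes notation and Section III states the problem. Section IV proves the algebraic result. Section V presents the algorithm, its analysis and examples. Section VI compares it with restricted classes of protocols, and Section VII concludes.

## II. Notation and Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $E_{ab}$ for the matrix whose only nonzero entry is a one in position $(a,b)$. A *selection matrix* is a square 0/1 matrix with at most one nonzero entry in each row. Products of selection matrices are selection matrices.

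A *network* is a strongly connected digraph $\mathcal G$ on nodes $v_1,\dots,v_n$, with $n\ge2$ and no self-loops, together with the following local information.

- Node $v_j$ has a *label*. It consists of the in-degree $\mathcal D_j^-$, the out-degree $\mathcal D_j^+$, and possibly local constants such as a step size. Labels need not be distinct.
- Node $v_j$ numbers its incoming links $1,\dots,\mathcal D_j^-$ in an arbitrary fixed way. The senders do not know these numbers.

Let $j\cdot p$ be the index of the in-neighbor of $v_j$ on link $p$. A *path* at $v_j$ is a sequence $u=p_1\cdots p_k$ for which $j\cdot u=(\cdots(j\cdot p_1)\cdots)\cdot p_k$ is defined. Its length is $|u|=k$, and the empty path leads to $j$.

**Definition 1.** The *view of depth $k$* of $v_j$ is the map that sends each path $u$ with $|u|\le k$ to the label of $v_{j\cdot u}$. The *type* of $v_j$ is the same map on paths of all lengths.

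Nodes can build their views of depth $k$ in $k$ rounds by broadcasting their current views. Conversely, anything a deterministic anonymous node computes from the labels in $k$ rounds is a function of this view [17].

The type of $v_j$ and the number $p$ determine the type of $v_{j\cdot p}$. By strong connectivity, the type of one node therefore determines the set of all types in its network. The next fact is classical [18], [19].

**Lemma 1.** If two nodes, in networks with at most $N$ nodes each, have the same view of depth $2N$, then they have the same type.

*Proof.* Partition the disjoint union of the networks by views of depth $k$. The partition for $k+1$ refines the one for $k$ and is determined by it. Hence, once a step brings no refinement, no later step does. There are at most $2N-1$ proper refinements. ∎

We use two published results.

**Weight balancing** [2, Prop. 1, with $\beta_j=1/2$]. On a strongly connected digraph, the iteration

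$$w_j[k+1]=\frac12w_j[k]+\frac1{2\mathcal D_j^+}\sum_p w_{j\cdot p}[k],\qquad w_j[0]=1,$$

converges to a vector $w^*$ satisfying

$$\mathcal D_j^+w_j^*=\sum_p w^*_{j\cdot p}. \tag{1}$$

The limit is positive because the iteration matrix is primitive with spectral radius one. By induction, $w_j[k]$ depends only on the view of depth $k$. Thus $w_j^*$ depends only on the type of $v_j$, whichever network contains it.

**Density theorem** [20, Thm. 3.2.2]. Let $\sigma_1,\dots,\sigma_t$ be pairwise nonisomorphic irreducible representations of a unital complex algebra, of finite dimensions $r_1,\dots,r_t$. Then $\sigma_1\oplus\dots\oplus\sigma_t$ maps the algebra onto $\mathbb C^{r_1\times r_1}\oplus\dots\oplus\mathbb C^{r_t\times r_t}$.

## III. Problem Formulation

Node $v_j$ starts with a real value $x_j$. In every round it broadcasts its view and a vector $z_j[k]$ of any finite dimension, with $z_j[0]=x_j$. It updates and outputs according to

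$$z_j[k+1]=B_0z_j[k]+\sum_pB_pz_{j\cdot p}[k],\qquad y_j[k]=Cz_j[k]. \tag{2}$$

The matrices $B_0,B_p,C$ are arbitrary functions of the round and of the node's current view. They do not depend on $x$. Unrolling (2) gives

$$y_j[k]=\sum_{|u|\le k}c_u\,x_{j\cdot u}, \tag{3}$$

where the coefficients depend only on $k$ and the view of depth $k$ of $v_j$. Conversely, any rule (3) can be put in the form (2) by forwarding all received values.

**Definition 2.** A *linear protocol* is a rule of the form (3).

This class contains consensus with the weights of [2], push-sum (whose denominator is independent of $x$), and their variants with momentum or surplus variables. We seek linear protocols that achieve the following in polynomially many rounds.

(i) Every node outputs $\frac1n\sum_ix_i$, on every network and for every $x$.

(ii) Given a linear protocol and a bound $N$, every node outputs the limit of that protocol, on every network with at most $N$ nodes on which it converges.

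## IV. Shortening Matrix Products in Many Networks at Once

### A. Statement

Let $\Sigma$ be a finite alphabet, and let $\mathcal A$ be the algebra of complex linear combinations of words over $\Sigma$, including the empty word. The *degree* of an element is the length of its longest word. A representation $\rho$ assigns a square matrix to each letter and extends to $\mathcal A$ by sums and products.

**Proposition 1.** Let $N\ge2$ and $m\ge1$ be integers. Let $\mathcal F$ be a family of at most $(N+1)^m$ representations of $\mathcal A$. Suppose that each has dimension at most $N$ and sends every letter to a selection matrix. Then for every $f\in\mathcal A$ there is $g\in\mathcal A$ of degree less than $5mN^6$ such that

$$\rho(g)=\rho(f)\qquad\text{for all }\rho\in\mathcal F.$$

A dimension count would give a degree of order $N^2|\mathcal F|$. The bound above depends on $|\mathcal F|$ only through its logarithm.

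### B. Proof

Let $\mathcal X$ contain one representative of each isomorphism class of composition factors of members of $\mathcal F$. Let $\mathcal X_r$ consist of those of dimension $r$. Then

$$|\mathcal X|\le N|\mathcal F|\le(N+1)^{m+1}.$$

We use the following observation twice. *If the image of $\mathcal A$ under a representation has dimension $d$, then it is spanned by words of length less than $d$.* Indeed, the span of the words of length at most $k$ grows strictly with $k$ until it is closed under multiplication by letters.

Let $\Lambda$ consist of $0$ and all roots of unity of order at most $N$, so that $|\Lambda|\le N^2$. A selection matrix of size at most $N$ describes a partial map on at most $N$ points. Its nonzero eigenvalues come from the cycles of that map, so all its eigenvalues lie in $\Lambda$. The same then holds for $\sigma(a)$, for every word $a$ and every $\sigma\in\mathcal X$.

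For $\zeta\in\Lambda$, let $q_\zeta$ be the polynomial of degree less than $|\Lambda|$ that equals one at $\zeta$ and zero on the rest of $\Lambda$. A *feature* is a function on $\mathcal X$ of the form

$$\sigma\mapsto\operatorname{tr}\sigma\big(q_\zeta(a)\big),$$

where $\zeta\in\Lambda$ and $a$ is a word of length less than $2N^2$. The element $q_\zeta(a)$ has degree at most $2N^4$.

**Lemma 2.** Features take values in $\{0,\dots,N\}$ and separate the points of each $\mathcal X_r$.

*Proof.* The feature above is the algebraic multiplicity of $\zeta$ as an eigenvalue of $\sigma(a)$. This gives the first claim.

Let $\sigma,\sigma'\in\mathcal X_r$ be distinct. By the density theorem and the observation, the pairs $(\sigma(a),\sigma'(a))$ with $|a|<2r^2$ span $\mathbb C^{r\times r}\oplus\mathbb C^{r\times r}$. Hence $\operatorname{tr}\sigma(a)\ne\operatorname{tr}\sigma'(a)$ for one such word. Some eigenvalue then has different multiplicities in $\sigma(a)$ and $\sigma'(a)$. ∎

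**Lemma 3.** Every function $\mathcal X_r\to\mathbb C$ is a polynomial of degree at most $2mN$ in the features.

*Proof.* Order the monomials in the features by degree and then lexicographically. Call a monomial *standard* if, as a function on $\mathcal X_r$, it is not a linear combination of smaller monomials. The standard monomials are linearly independent and span all polynomial functions. Since the features separate points, every function is polynomial. There are therefore exactly $|\mathcal X_r|$ standard monomials.

The order is compatible with multiplication, so every divisor of a standard monomial is standard. If a standard monomial has exponents $d_1,d_2,\dots$, counting its divisors gives

$$\prod_i(d_i+1)\le|\mathcal X_r|\le(N+1)^{m+1}.$$

Each feature $\phi$ satisfies $\prod_{t=0}^N(\phi-t)=0$, so $d_i\le N$. By concavity of the logarithm,

$$d_i\le N\,\frac{\log(d_i+1)}{\log(N+1)}.$$

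Summing gives $\sum_id_i\le N(m+1)\le2mN$. ∎

Traces are not among the operations of $\mathcal A$. The next lemma shows that an alternating polynomial can nevertheless be multiplied by a trace, at an additive cost in degree. Put $L=5mN^5$.

**Lemma 4.** Given a matrix $M_\sigma\in\mathbb C^{r\times r}$ for each $\sigma\in\mathcal X_r$, there is $g\in\mathcal A$ of degree less than $L$ such that $\sigma(g)=M_\sigma$ on $\mathcal X_r$ and $\sigma(g)=0$ on $\mathcal X_1\cup\dots\cup\mathcal X_{r-1}$.

*Proof.* By linearity, we may assume that $M_{\sigma_0}=E_{\alpha\beta}$ for one $\sigma_0$ and that all other $M_\sigma$ vanish.

Let $s=r^2$ and list all matrix units as $E_{a_1b_1},\dots,E_{a_sb_s}$. Set $b_0=\alpha$ and $a_{s+1}=\beta$. By the density theorem and the observation, there are elements $f_1,\dots,f_s,h_0,\dots,h_s$ of degree less than $r^2$ with

$$\sigma_0(f_i)=E_{a_ib_i},\qquad\sigma_0(h_i)=E_{b_ia_{i+1}}.$$

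Define a linear map $K:\mathcal A^{\otimes s}\to\mathcal A$ by the Capelli polynomial

$$K(g_1\otimes\dots\otimes g_s)=\sum_{\pi\in S_s}\operatorname{sgn}(\pi)\,h_0\,g_{\pi(1)}\,h_1\cdots g_{\pi(s)}\,h_s.$$

Let $t_0=f_1\otimes\dots\otimes f_s$. A matrix unit placed between $E_{b_{i-1}a_i}$ and $E_{b_ia_{i+1}}$ gives zero unless it is $E_{a_ib_i}$. Only the identity permutation therefore contributes to $\sigma_0(K(t_0))$, and

$$\sigma_0(K(t_0))=E_{\alpha\beta}. \tag{4}$$

For any $\sigma$, the matrix $\sigma(K(g_1\otimes\dots\otimes g_s))$ is an alternating multilinear function of $\sigma(g_1),\dots,\sigma(g_s)$. If $\sigma$ has dimension less than $r$, these $s$ matrices are linearly dependent, so $\sigma\circ K=0$.

If $\sigma$ has dimension $r$, they lie in a space of dimension exactly $s$. The alternating function is then their determinant, taken as $s$ vectors, times a matrix that depends only on $\sigma$. Any linear operator $Z$ on that space satisfies

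$$\sum_i\det(X_1,\dots,ZX_i,\dots,X_s)=\operatorname{tr}(Z)\det(X_1,\dots,X_s).$$

For $\psi\in\mathcal A$, define a linear operator on $\mathcal A^{\otimes s}$ by

$$\delta_\psi(g_1\otimes\dots\otimes g_s)=\frac1r\sum_{i=1}^sg_1\otimes\dots\otimes\psi g_i\otimes\dots\otimes g_s.$$

Left multiplication by $\sigma(\psi)$ on $\mathbb C^{r\times r}$ has trace $r\operatorname{tr}\sigma(\psi)$. Hence, for every tensor $t$ and every $\sigma\in\mathcal X_r$,

$$\sigma\big(K(\delta_\psi t)\big)=\operatorname{tr}\sigma(\psi)\cdot\sigma\big(K(t)\big). \tag{5}$$

The operator $\delta_\psi$ raises the total degree of a tensor by at most $\deg\psi$.

By Lemma 3, the indicator function of $\sigma_0$ on $\mathcal X_r$ is a polynomial $\Phi$ of degree at most $2mN$ in the features. In each monomial of $\Phi$, replace every feature $\operatorname{tr}\sigma(\psi)$ by $\delta_\psi$, composing the operators in any order. Apply the resulting operator to $t_0$, then apply $K$, and call the result $g$.

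By (5), $\sigma(g)=\Phi(\sigma)\,\sigma(K(t_0))$ on $\mathcal X_r$. By (4), this equals $M_\sigma$. Since $g$ lies in the image of $K$, it vanishes in all smaller dimensions. Finally,

$$\deg g\le(2r^2+1)(r^2-1)+2mN\cdot2N^4<2N^4+4mN^5\le L. \qquad∎$$

*Proof of Proposition 1.* We first claim that for every $f\in\mathcal A$ there is $f'$ of degree less than $L$ with $\sigma(f')=\sigma(f)$ for all $\sigma\in\mathcal X$. Start with $f'=0$. For $r=1,\dots,N$ in turn, add an element from Lemma 4 that corrects the values on $\mathcal X_r$. This leaves the values in smaller dimensions unchanged, and a sum of elements of degree less than $L$ has degree less than $L$. The claim follows.

Now split a word of length $NL$ into words $a_1,\dots,a_N$ of length $L$, and choose $a_1',\dots,a_N'$ as in the claim. Let $\rho\in\mathcal F$. In a basis adapted to a composition series, $\rho$ is block upper triangular. It has at most $N$ diagonal blocks, each isomorphic to a member of $\mathcal X$. Every $\rho(a_i-a_i')$ has zero diagonal blocks, so

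$$\rho\big((a_1-a_1')\cdots(a_N-a_N')\big)=0.$$

In the expansion of this product, every term other than $a_1\cdots a_N$ has degree less than $NL$. Thus each word of length $NL=5mN^6$ can be replaced by a combination of shorter words, and the same replacement is valid for every $\rho\in\mathcal F$. Repeated replacement reduces any element of $\mathcal A$ to degree less than $NL$. ∎

**Remark 1.** Proposition 1 has a consequence for automata. Take any linear combination of indicator functions of languages over $d$ letters, each accepted by a deterministic automaton with at most $N$ states. If it vanishes on all words shorter than $5dN^7$, then it vanishes on all words, however many automata are involved. Indeed, there are at most $(N+1)^{dN}$ transition tables.

## V. Distributed Algorithm for Exact Linear Averaging

### A. Description of the algorithm

Each node looks for coefficients that give the average in every network it might belong to, up to as large a size as possible.

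> **Algorithm 1: Exact linear averaging**
>
> **Input:** A network with initial values $x_1,\dots,x_n$.
>
> **Initialization:** Node $v_j$ stores its label and $x_j$, and sets $y_j[0]=x_j$.
>
> **Iteration:** For $k=1,2,\dots$, each node $v_j$ does the following.
>
> 1. It broadcasts its view and its stored values. From the messages received, it forms its view of depth $k$ and stores $x_{j\cdot u}$ for all $|u|\le k$.
> 2. For each $N\le k$, it lists the pairs $(\mathcal G',j')$ in which $\mathcal G'$ is a network with $n'\le N$ nodes and $v_{j'}$ has this view.
> 3. It takes the largest $N\le k$ for which the linear system
> $$\sum_{|u|\le k}c_u\,e_{j'\cdot u}=\frac1{n'}\mathbf 1\qquad\text{for all listed }(\mathcal G',j') \tag{6}$$
> has a real solution, and chooses the solution of least Euclidean norm.
> 4. It outputs $y_j[k]=\sum_{|u|\le k}c_ux_{j\cdot u}$.

The lists are finite, because every label of a listed network occurs in the view. For $N=1$ the list is empty, so Step 3 is well defined. Steps 2 and 3 do not use $x$, so the protocol is linear.

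**Proposition 2 (main result).** Consider the model of Sections II and III: a fixed strongly connected digraph, known out-degrees, numbered incoming links, exact arithmetic and unrestricted messages. If the network has $n$ nodes and largest in-degree $\Delta$, then Algorithm 1 gives

$$y_j[k]=\frac1n\sum_{i=1}^nx_i$$

for every $x$, every node $v_j$ and every $k\ge5(\Delta+1)n^7$. In particular, this holds for every $k\ge5n^8$.

We first translate Proposition 1 into a statement about paths. Let $\mathcal P$ be a nonempty set of pairs $(\mathcal G,j)$, where each $\mathcal G$ has at most $N$ nodes and all the nodes $v_j$ have the same type. These nodes have the same paths, and their networks have the same largest in-degree $\Delta$. For a path $u$, put

$$R_u=(e_{j\cdot u})_{(\mathcal G,j)\in\mathcal P}.$$

**Lemma 5.** The set $\mathcal P$ is finite, and every $R_u$ is a real linear combination of the $R_{u'}$ with $|u'|<5(\Delta+1)N^7$.

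*Proof.* All networks in $\mathcal P$ have the same set $\Theta$ of at most $N$ types. Such a network is specified by a label and at most $\Delta$ in-neighbors for each of at most $N$ nodes. Allowing blank entries, there are at most $(N+1)^m$ such networks, where $m=(\Delta+1)N$.

Take as letters the pairs $(\tau,p)$, where $\tau\in\Theta$ and $p$ is a link number of that type. Let $\rho_{\mathcal G}(\tau,p)$ have a one in position $(i,i\cdot p)$ for each node $v_i$ of type $\tau$, and zeros elsewhere. It is a selection matrix.

Consider a word $(\tau_1,p_1)\cdots(\tau_k,p_k)$. Row $j$ of its matrix equals $e_{j\cdot p_1\cdots p_k}^T$ if $\tau_1,\dots,\tau_k$ are the types met before the successive steps from $v_j$. Otherwise that row is zero. Which case occurs depends only on the type of $v_j$, so it is the same throughout $\mathcal P$.

Thus each word of length $k$ yields either zero or some $R_{u'}$ with $|u'|=k$, and every $R_u$ arises from a word. Apply Proposition 1 to that word and take real parts of the coefficients. ∎

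*Proof of Proposition 2.* Fix $v_j$ and $k\ge5(\Delta+1)n^7$, and let $\mathcal P$ be the list for $N=n$. It contains the true pair $(\mathcal G,j)$. Since $k\ge2n$, Lemma 1 shows that all the distinguished nodes in $\mathcal P$ have the same type.

In each network of $\mathcal P$, take the balanced weights $w^*$ of (1) and put

$$\gamma=\frac1{2\max_i\mathcal D_i^+w_i^*}.$$

This number is the same in all these networks, because they have the same set of types. Define

$$W_{ii}=1-\gamma\mathcal D_i^+w_i^*,\qquad W_{i,\,i\cdot p}=\gamma w^*_{i\cdot p},$$

with all other entries zero. The columns of $W$ sum to one by construction, and its rows sum to one by (1). It is nonnegative and irreducible, with positive diagonal. Hence $W^t\to\frac1{n'}\mathbf 1\mathbf 1^T$, where $n'$ is the size of the network.

The entries $W_{ii}$ and $W_{i,i\cdot p}$ depend only on $p$ and the type of $v_i$. Expanding $W^t$ along paths therefore shows that the family

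$$\big((W^t)^Te_{j'}\big)_{(\mathcal G',j')\in\mathcal P}$$

is a real linear combination of the $R_u$. By Lemma 5, for every $t$ it lies in the span of the $R_u$ with $|u|\le k$. That span is finite-dimensional and hence closed, so it contains the limit $(\mathbf 1/n')_{(\mathcal G',j')\in\mathcal P}$.

Thus (6) is solvable for $N=n$, and Step 3 selects some $N\ge n$. The true pair is on the list for that $N$. Its equation in (6) says that the output is the average. ∎

The same argument solves problem (ii).

**Proposition 3.** In the same model, fix $N\ge2$ and any linear protocol. There is a linear protocol, depending on $N$, whose output at round $5N^8$ equals the limit of the given one. This holds on every network with at most $N$ nodes on which the given protocol converges for all $x$.

*Proof.* Fix a view of depth $5N^8$. Let $\mathcal P$ contain the pairs with this view whose networks have at most $N$ nodes and satisfy the convergence assumption. If $\mathcal P$ is empty, choose zero coefficients.

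Otherwise, Lemma 1 shows that the distinguished nodes have the same type. In each round, the given protocol therefore uses the same coefficients throughout $\mathcal P$, and its output functionals form a combination of the $R_u$. Since $\Delta+1\le N$, Lemma 5 places this combination in the span of the $R_u$ with $|u|\le5N^8$. Its limit lies in that span too. The coefficients of the limit define the new protocol at this view. ∎

**Remark 2.** Suppose some linear protocol is exact at round $k\ge n$ on all networks with at most $n$ nodes. Its coefficients solve (6) for $N=n$, at that round and at all later ones. Algorithm 1 is then exact from round $k$ on. Any improvement of the exponent in Proposition 2 therefore applies to Algorithm 1 unchanged.

### B. Illustrative Example

Consider the digraph with links $v_i\to v_{i+1}$ for $i<n$ and $v_i\to v_1$ for $i\ge2$, where $n\ge4$. Equation (1) gives $w_i^*=w_{i-1}^*/2$ for $1<i<n$, and

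$$w_n^*=w_{n-1}^*=2^{-(n-2)}w_1^*.$$

In any bistochastic matrix whose link weights are proportional to $w^*$, the self-weight of $v_n$ is at least $1-2^{-(n-2)}$. Starting from $x=e_n$, that node keeps a value of at least $1/2$ for $2^{n-3}$ rounds, although the average is $1/n$. The proof of Proposition 2 uses these same weights but needs only the limit of their iteration.

Next consider directed cycles, with labels consisting of the degrees. All their nodes have the same type, and there is one path of each length. A linear protocol therefore outputs $q(S)x$ at round $k$, where $S$ is the cyclic shift and $\deg q\le k$. It is exact on all cycles with at most $N$ nodes if and only if $q(1)=1$ and $q$ vanishes at every other root of unity of order at most $N$. For $N=3$, this gives

$$q(\lambda)=\tfrac16(1+2\lambda+2\lambda^2+\lambda^3).$$

In general it requires

$$k\ge\sum_{d=2}^N\varphi(d)=\Big(\frac3{\pi^2}+o(1)\Big)N^2,$$

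where $\varphi$ is Euler's function. The optimal number of rounds for exact linear averaging thus lies between $\Omega(N^2)$ and $O(N^8)$.

## VI. Comparisons

In this section, labels consist of the degrees only.

### A. Protocols that do not distinguish incoming links

Call a protocol (2) *link-blind* if it makes no use of link numbers. That is, $B_0$ and $C$ depend only on the round and the view regarded as an unordered tree. Each $B_p$ may depend, in addition, on the unordered view of its sender. Push-sum is link-blind, as is consensus with the weights of [2] for a common step size.

**Proposition 4.** Let $N\ge24$. Suppose a link-blind linear protocol outputs the exact average at round $k$ on all networks with at most $N$ nodes and with all in- and out-degrees equal to six. Then

$$k\ge2^{\lfloor N/12\rfloor-1}-1.$$

*Proof.* On these networks all unordered views of a given depth coincide. Hence $y[k]=q(A)x$, where $A$ is the adjacency matrix and $q$ is one polynomial of degree at most $k$. Exactness forces $q(6)=1$ and $q(\lambda)=0$ for every other eigenvalue of $A$.

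A digraph with all in- and out-degrees equal to six is a disjoint union of strongly connected ones. It therefore suffices to exhibit enough eigenvalues of such digraphs, whether connected or not.

Let $J$ be the $2\times2$ all-ones matrix, and put

$$Q_1=I_2\otimes J,\qquad Q_0=J\otimes I_2,\qquad\xi=(1,1,-1,-1)^T.$$

Both matrices have row and column sums two, with $Q_1\xi=2\xi$ and $Q_0\xi=0$. For a $3\times3$ 0/1 matrix $U$, let $\widehat U$ be the $12\times12$ matrix with blocks $Q_{U_{ab}}$. Its row and column sums are six, and

$$\widehat U(g\otimes\xi)=2(Ug)\otimes\xi.$$

Let $\ell=\lfloor N/12\rfloor$ and choose bits $b_1,\dots,b_{\ell-1}$. Set

$$U_t=\begin{pmatrix}1&1&b_t\\1&1&b_t\\0&0&1\end{pmatrix}\quad(1\le t<\ell),\qquad U_\ell=E_{31}.$$

Arrange $\ell$ layers of twelve nodes in a cycle, with the links from layer $t-1$ to layer $t\pmod\ell$ given by $\widehat U_t$.

Put $g_0=(0,0,1)^T$ and $g_t=U_tg_{t-1}$. Then $g_\ell=ag_0$, where $a$ has binary digits $b_1\cdots b_{\ell-1}$. For $a\ge1$, let $\lambda=2a^{1/\ell}<4$. The vector equal to $(2/\lambda)^tg_t\otimes\xi$ on layer $t$, for $0\le t<\ell$, is an eigenvector with eigenvalue $\lambda$. The nonzero polynomial $q$ thus has at least $2^{\ell-1}-1$ distinct roots. ∎

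### B. Protocols with moderate coefficients

With numbered links, even approximate averaging requires either many rounds or large coefficients. The construction adapts Moore's combination lock [18] so that the degrees do not reveal the combination.

**Proposition 5.** Let $s\ge2$ be even. Suppose a linear protocol has error at most $1/6$ at round $k$, on every network with $2(s+1)^2$ nodes and for all values in $[0,1]$. Then at some node of one of these networks,

$$k\sum_u|c_u|\ge\frac{2^{s/2}}6.$$

In particular, a protocol with nonnegative coefficients needs $k\ge2^{s/2}/7$.

*Proof.* The nodes are pairs $(i,a)$, with *layer* $0\le i\le2s+1$ and *position* $0\le a\le s$. Layer $i\ge1$ belongs to *stage* $\lceil i/2\rceil$. Given $b\in\{0,1\}^s$, call layer $2t-b_t$ the *active* layer of stage $t$, for $1\le t\le s$.

If $i$ is the active layer of stage $t$, let $f_i$ send position $t$ to $t-1$, and let $h_i$ send $t-1$ to $t$. Both maps fix all other positions. For every other layer, both maps are the identity. The links are as follows.

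- Node $(i+1,a)$ has a single incoming link, from $(i,f_i(a))$.
- Node $(0,a)$ has incoming link $i$ from $(i,h_i(a))$, for $1\le i\le2s+1$.

Since $|f_i^{-1}(a)|+|h_i^{-1}(a)|=2$, the out-degree is two in layers $1,\dots,2s$. It is one in the other two layers. The type of a node therefore depends only on its layer, and the coefficients at $(0,0)$ do not depend on $b$.

A path that leaves layer $0$ by link $i$ has no further choice until it returns to layer $0$. Call this segment an *excursion* of stage $\lceil i/2\rceil$, and call it active if layer $i$ is active. It applies $h_i,f_{i-1},\dots,f_0$ to the position, in that order. Starting from position $a$:

- an excursion of stage at most $a$ ends at $a$ or at $0$;
- the active excursion of stage $a+1$ ends at $a+1$;
- every other excursion ends at $0$.

The nodes of layer $0$ are thus mutually reachable. Every other node is reachable from layer $0$, and has an out-neighbor in layer $0$ or in the next layer. Hence the digraph is strongly connected.

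Give value one to the nodes with position greater than $s/2$, and zero to the rest. The average is at least $1/3$.

Suppose a path $u$ from $(0,0)$, of length at most $k$, ends at a node with value one. Its position at its last visit to layer $0$ is then at least $s/2$. After its last visit to $(0,0)$, the first excursion must be the active one of stage $1$. The next excursion of stage greater than $1$ must be the active one of stage $2$, and so on up to stage $s/2$.

Thus $u$ and the time of that visit determine $b_1,\dots,b_{s/2}$. There are at most $k$ possible times. For uniformly random $b$, the path therefore ends at value one with probability at most $k2^{-s/2}$.

The output at $(0,0)$ is at least $1/6$ for every $b$. Taking expectations in (3) gives

$$\frac16\le k\,2^{-s/2}\sum_u|c_u|.$$

For nonnegative coefficients, the input $x=\mathbf 1$ gives $\sum_uc_u\le7/6$, which proves the last claim. ∎

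## VII. Conclusions and Future Directions

On a fixed anonymous strongly connected digraph with known out-degrees, numbered incoming links and unrestricted messages, a linear protocol can compute the exact average in polynomially many rounds. The balanced weights of [2] supply one iteration that converges to the average on all networks a node cannot distinguish. Proposition 1 replaces that iteration, however slow, by a single short one. Distinguishing incoming links reduces the round complexity of exact linear averaging from exponential to polynomial, and large coefficients of both signs are needed to achieve this.

Three questions remain. The optimal exponent lies between $2$ and $8$. We do not know whether polynomially many rounds can be combined with messages of polynomial length. Finally, the proof uses the same link matrices in every round, so it does not cover changing topologies.
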